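# An Elementary Proof of Strong Convergence of Subgradient Extragradient Methods in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Gibali and Reich proved strong convergence of two modified subgradient extragradient algorithms for a solvable variational inequality with a monotone, $L$-Lipschitz continuous mapping and a step size $\tau\in(0,1/L)$. We give one short proof of both theorems, under the original assumptions. It makes no use of weak convergence or of maximal monotonicity. The main observation is that each half-space constructed by either algorithm contains all sufficiently late extrapolation points, even if the algorithm has discarded that half-space. It follows at once that the iterates form a Cauchy sequence.

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\to\mathcal H$. The *Variational Inequality Problem* (VIP) asks for a point $x^*$ with

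$$x^*\in C\quad\text{and}\quad\langle f(x^*),x-x^*\rangle\ge 0\ \text{ for all }x\in C. \tag{1.1}$$

Korpelevich's extragradient method [10] for this problem projects onto $C$ twice per iteration. In the subgradient extragradient method of Censor, Gibali and Reich [3], the second projection is onto a half-space. In [4] the same authors combined this step with two devices that force strong convergence. The first is Haugazeau's projection onto two half-spaces [9], in the form used by Nadezhkina and Takahashi [11]. The second is the shrinking projection method of Takahashi, Takeuchi and Kubota [17]. For monotone and Lipschitz continuous $f$, a nonempty solution set and a small enough step size, both algorithms converge strongly to the solution nearest to the starting point [4, Theorems 4.1 and 6.1].

The proofs in [4] extract a weakly convergent subsequence, identify its limit as a solution through the maximal monotonicity of $f+N_C$, where $N_C$ is the normal cone mapping, and recover strong convergence from the Kadec–Klee property. The shortest route previously known to us for the first algorithm replaces maximal monotonicity by Minty's lemma and quotes the weak-to-strong principle of Combettes [5] and Bauschke and Combettes [2]; see [4, Remark 6.3], and also [14] and [6, Section 4.3]. This route has the same three stages, two of which are carried out inside the quoted principle.

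A more direct argument is available when the starting point is projected onto a *decreasing* sequence of sets, since bounded iterates then form a Cauchy sequence. Bauschke, Chen and Wang [1] treated a shrinking projection method in this way, and Su and Qin [15] altered the two-half-space method so that its sets decrease. These are the works closest to ours, and we borrow their Cauchy estimate. Their argument does not apply as it stands to the first algorithm of [4], which discards its half-spaces after each iteration. Weak compactness has been removed from the analysis of other iterations by logical methods in [7, 12].

We show that the discarded half-spaces are eventually respected anyway. Each of them contains the solutions with a positive margin, unless it is the whole space. By monotonicity, the late extrapolation points therefore belong to it as well. This takes one chain of inequalities, (4.4) below, and it makes all three stages above unnecessary. To the best of our knowledge, this observation is new.

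Section 2 lists the facts about projections that are needed. Section 3 states the two algorithms in a common form, and Section 4 contains the proof.

## 2 Preliminaries

Let $D\subseteq\mathcal H$ be nonempty, closed and convex. The metric projection $P_D$ is nonexpansive, and

$$p=P_D(x)\iff p\in D\ \text{ and }\ \langle x-p,v-p\rangle\le0\ \text{ for all }v\in D; \tag{2.1}$$

see, e.g., [8, Section 3]. In particular, for $\tau>0$,

$$u\text{ solves (1.1)}\iff u=P_C(u-\tau f(u)). \tag{2.2}$$

If $T=\{v\in\mathcal H\mid\langle a,v-y\rangle\le0\}$ and $w\in\mathcal H$, then

$$P_T(w)=w-\lambda a\quad\text{for some }\lambda\ge0. \tag{2.3}$$

Indeed, $\lambda=0$ if $w\in T$, and $\lambda=\langle a,w-y\rangle/\|a\|^2$ otherwise.

Apart from these facts, we use only the completeness of $\mathcal H$.

## 3 The two modifications of the subgradient extragradient algorithm

The hypotheses are those of [4].

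**Condition 3.1** *The set $\mathrm{SOL}(C,f)$ of solutions of (1.1) is not empty.*

**Condition 3.2** *For all $x,y\in C$, we have $\langle f(x)-f(y),x-y\rangle\ge0$.*

**Condition 3.3** *There is $L>0$ such that $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal H$.*

Fix $x^0\in\mathcal H$, $\tau>0$ and $\{\alpha_k\}_{k=1}^\infty\subset[0,\alpha]$, where $\alpha\in[0,1)$. From an iterate $x^k$, both algorithms form

$$
\left\{
\begin{aligned}
y^k&=P_C(x^k-\tau f(x^k)),\qquad a^k=x^k-\tau f(x^k)-y^k,\\
T_k&=\{v\in\mathcal H\mid\langle a^k,v-y^k\rangle\le0\},\\
t^k&=P_{T_k}(x^k-\tau f(y^k)),\\
z^k&=\alpha_kx^k+(1-\alpha_k)t^k,\\
C_k&=\{v\in\mathcal H\mid\|z^k-v\|\le\|x^k-v\|\},\\
Q_k&=\{v\in\mathcal H\mid\langle x^0-x^k,v-x^k\rangle\le0\}.
\end{aligned}
\right. \tag{3.1}
$$

Each of $T_k$, $C_k$ and $Q_k$ is a closed half-space or all of $\mathcal H$. We call $y^k$ the *extrapolation point* and $C_k$ the *cut*.

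**Algorithm 3.4 (The first modification)**

***Step 0:*** *Put $D_1=\mathcal H$, $x^1=x^0$ and $k=1$.*

***Step 1:*** *Compute (3.1), and put $D_{k+1}=Q_k\cap C_k$ and $x^{k+1}=P_{D_{k+1}}(x^0)$.*

***Step 2:*** *Increase $k$ by one and go to Step 1.*

**Algorithm 3.5 (The second modification)**

***Step 0:*** *Put $D_1=C$, $x^1=P_C(x^0)$ and $k=1$.*

***Step 1:*** *Compute (3.1), and put $D_{k+1}=D_k\cap C_k$ and $x^{k+1}=P_{D_{k+1}}(x^0)$.*

***Step 2:*** *Increase $k$ by one and go to Step 1.*

Algorithm 3.4 is [4, Algorithm 3.6] with the index shifted by one. Algorithm 3.5 is [4, Algorithm 5.2], where our $D_k$ is denoted by $C_k$.

### 3.1 Connection between the two algorithms

In both algorithms $x^k=P_{D_k}(x^0)$, so $D_k\subseteq Q_k$ by (2.1). Hence both satisfy

$$C\subseteq D_1\quad\text{and}\quad D_k\cap C_k\subseteq D_{k+1}\subseteq Q_k\cap C_k. \tag{3.2}$$

By induction, as long as the iterates are defined,

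$$C\cap C_1\cap\dots\cap C_{k-1}\subseteq D_k\subseteq Q_k. \tag{3.3}$$

Put $r_k:=\|x^k-x^0\|$. Expanding $\|(v-x^k)+(x^k-x^0)\|^2$ gives

$$\|v-x^k\|^2\le\|v-x^0\|^2-r_k^2\quad\text{for all }v\in Q_k. \tag{3.4}$$

From now on we need not distinguish between the two algorithms.

## 4 Convergence of the two modifications

We begin with a lemma about a single iteration. Its first two parts say that the passage from $x^k$ to $t^k$ is a hybrid proximal extragradient step in the sense of Solodov and Svaiter [13]. The identity (4.1) is the usual one for such steps; see [16, Lemma 2.9]. We claim no novelty for the lemma, and prove it in full.

**Lemma 4.1** *Assume Condition 3.3 and $q:=\tau L<1$. Given $x^k\in\mathcal H$, form (3.1) and put*

$$e^k:=x^k-t^k,\qquad\delta_k:=(1-q^2)\|x^k-y^k\|^2.$$

*Then:*

*(i) $\|t^k-y^k\|\le q\|x^k-y^k\|$;*

*(ii) $\langle e^k,v-y^k\rangle\le\tau\langle f(y^k),v-y^k\rangle$ for all $v\in C$;*

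*(iii) every $v\in\mathcal H$ with $2\langle e^k,v-y^k\rangle\le\delta_k$ belongs to $C_k$.*

**Proof.** (i) By (2.1) and the definition of $T_k$, we have $y^k=P_{T_k}(x^k-\tau f(x^k))$. As $P_{T_k}$ is nonexpansive, $\|t^k-y^k\|\le\tau\|f(y^k)-f(x^k)\|\le q\|x^k-y^k\|$.

(ii) By (2.3), $e^k=\tau f(y^k)+\lambda a^k$ with $\lambda\ge0$. By (2.1), $\langle a^k,v-y^k\rangle\le0$ for all $v\in C$.

(iii) Expanding both squares around $y^k$, we get

$$\|x^k-v\|^2-\|t^k-v\|^2=\|x^k-y^k\|^2-\|t^k-y^k\|^2-2\langle e^k,v-y^k\rangle. \tag{4.1}$$

By (i), the right-hand side is at least $\delta_k-2\langle e^k,v-y^k\rangle\ge0$. Thus $\|t^k-v\|\le\|x^k-v\|$. Since $z^k$ lies on the segment joining $x^k$ and $t^k$, also $\|z^k-v\|\le\|x^k-v\|$. ■

**Theorem 4.2** ([4, Theorems 4.1 and 6.1]) *Let Conditions 3.1–3.3 hold and let $0<\tau<1/L$. Then Algorithms 3.4 and 3.5 are well defined, and for each of them both $\{x^k\}$ and $\{y^k\}$ converge strongly to*

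$$u^*=P_{\mathrm{SOL}(C,f)}(x^0).$$

**Proof.** *Step 1: every cut contains the solutions.* Let $u\in\mathrm{SOL}(C,f)$. By Lemma 4.1(ii), Condition 3.2 and (1.1),

$$\langle e^k,u-y^k\rangle\le\tau\langle f(y^k),u-y^k\rangle\le\tau\langle f(u),u-y^k\rangle\le0,$$

so $u\in C_k$ by Lemma 4.1(iii). Inductively, (3.2) shows that each closed convex set $D_k$ contains $u$. Hence all the iterates are defined, and

$$r_k\le\|u-x^0\|\quad\text{for all }k\text{ and all }u\in\mathrm{SOL}(C,f). \tag{4.2}$$

*Step 2: the residuals tend to zero.* Since $x^{k+1}\in Q_k$, (3.4) gives $\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2$. So $r_k$ increases to a limit $r$, which is finite by (4.2), and $x^{k+1}-x^k\to0$. Since $x^{k+1}\in C_k$,

$$(1-\alpha)\|e^k\|\le\|x^k-z^k\|\le\|x^k-x^{k+1}\|+\|x^{k+1}-z^k\|\le2\|x^{k+1}-x^k\|.$$

Moreover, $(1-q)\|x^k-y^k\|\le\|e^k\|$ by Lemma 4.1(i) and the triangle inequality. Therefore

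$$e^k\to0\quad\text{and}\quad x^k-y^k\to0. \tag{4.3}$$

In particular, $\{y^k\}$ is bounded and $\|y^k-x^0\|\to r$.

*Step 3: every cut contains $y^m$ for all large $m$.* Fix $k$. If $x^k=y^k$, then $t^k=x^k$ by Lemma 4.1(i), so $z^k=x^k$ and $C_k=\mathcal H$. Otherwise $\delta_k>0$. Applying Lemma 4.1(ii) at $k$, then Condition 3.2, and then Lemma 4.1(ii) at $m$, we obtain

$$\langle e^k,y^m-y^k\rangle\le\tau\langle f(y^k),y^m-y^k\rangle\le\tau\langle f(y^m),y^m-y^k\rangle\le\langle e^m,y^m-y^k\rangle. \tag{4.4}$$

By Step 2, the last term tends to $0$ as $m\to\infty$, so it is eventually smaller than $\delta_k/2$. For such $m$, Lemma 4.1(iii) gives $y^m\in C_k$.

*Step 4: conclusion.* Fix $k$. By Step 3 and (3.3), $y^m\in C\cap C_1\cap\dots\cap C_{k-1}\subseteq Q_k$ for all large $m$. Taking $v=y^m$ in (3.4) and using (4.3), we get

$$\limsup_{m\to\infty}\|x^m-x^k\|^2\le r^2-r_k^2.$$

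Thus $\limsup_{m,n\to\infty}\|x^m-x^n\|\le2(r^2-r_k^2)^{1/2}$ for every $k$, and $\{x^k\}$ is a Cauchy sequence. Let $u^*$ be its limit. By (4.3), $y^k\to u^*$ too. Passing to the limit in $y^k=P_C(x^k-\tau f(x^k))$ and using (2.2), we see that $u^*\in\mathrm{SOL}(C,f)$.

By (4.2), no solution is closer to $x^0$ than $u^*$, whose distance from $x^0$ is $r$. Finally, a solution $u$ at distance $r$ from $x^0$ lies in every $Q_k$, by Step 1 and (3.3). Then (3.4) gives $\|u-x^k\|^2\le r^2-r_k^2\to0$, so $u=u^*$. Hence $u^*$ is the unique solution nearest to $x^0$. ■

**Remark 4.3** *Steps 1 and 2 are the customary opening of a proof for a Haugazeau-type method, as in [2, 4, 11, 14], and Step 4 adapts the Cauchy estimate of [1, 15]. The new ingredient is Step 3, which repeats the computation of Step 1 with a late point $y^m$ in place of a solution. The error so incurred tends to zero and is absorbed by the fixed margin $\delta_k$. Because the limit is strong from the outset, continuity is enough to identify it. No demiclosedness property is required, nor is it necessary to know beforehand that $\mathrm{SOL}(C,f)$ is closed and convex.*

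**Remark 4.4** *The proof uses the sets $D_k$ only through (3.2) and the relation $x^k=P_{D_k}(x^0)$. Under the assumptions of Theorem 4.2, its conclusion therefore holds for every choice of closed convex sets satisfying (3.2). For example, at each iteration one may freely use the update of either Algorithm 3.4 or Algorithm 3.5.*
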